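\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amssymb, mathtools}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{opt}{Optimization Problem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uphi}{\underline{\phi}}
\newcommand{\uN}{\underline{N}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}

\title{Global solution of the two-parameter portfolio management problem with transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the single-asset portfolio model of Ma and Smith. A manager smooths a Gaussian signal with an exponential moving average and reverses a unit position when the smoothed signal crosses a symmetric no-trade zone. The objective is the expected survival time of a position, subject to a prescribed return. Ma and Smith showed that using no smoothing is locally optimal, and suspected that it is globally optimal. We solve the global problem at every return level. There is a single critical level, between $45\%$ and $53\%$ of the largest attainable return. Above it, the unique optimum uses a no-trade zone and no smoothing. Below it, the unique optimum uses smoothing and no zone, and it beats the local solution by a factor that is unbounded as the return level tends to zero. Combining the two controls is never optimal.
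\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study a question that faces a portfolio manager who has a short-lived predictive signal and pays for each trade. Following the signal closely earns the largest gross return, but positions are then reversed quickly. There are two standard remedies. One is to ignore the signal inside a no-trade zone, an idea that goes back to Magill and Constantinides \cite{MC}. The other is to slow the strategy down by averaging, as in the work of G\^arleanu and Pedersen \cite{GP}.

Ma and Smith \cite{MS} put both remedies in one model, with a smoothing parameter $\alpha$ and a threshold $\eta$. They asked which pair maximizes the expected survival time $H$ of a position at a given return. Their main theorem states that $\alpha=0$ gives a local maximum. They left large $\alpha$ open, and expected the unsmoothed signal to remain the best.

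Related work treats other objectives. De Lataillade, Deremble, Potters and Bouchaud \cite{LDPB} showed that a threshold rule maximizes the return net of linear costs for a Markovian predictor. Ma and Smith \cite{MS2} studied the net return when a lagged signal is also predictive. Wildi \cite{W} optimizes linear filters, without hysteresis, under a constraint on the mean time between sign changes. None of these results determines the maximizer of $H$, and we know of no earlier global result for it.

In this paper we find the global maximizer for every return level. The expectation of \cite{MS} is correct above a critical level and false below it. At the critical level the optimum jumps from $\alpha=0$ to a value $\alpha>0.85$, and the no-trade zone disappears.

\begin{rem}
The survival time of \cite{MS} starts from a typical state above the threshold, rather than from the state at which the position was opened. For $\alpha>0$ it is therefore not the reciprocal of the long-run trading frequency, and our result shows that the distinction matters. For the frequency, the unsmoothed threshold rule is always optimal. Indeed, in the notation below, a stationary adapted position $W_j=\pm1$ satisfies $\E[W_0X_0]=2\E[-W_{-1}X_0;\,W_0\ne W_{-1}]\le 2f(x)$, where $F(-x)=\Prob(W_0\neq W_{-1})$. This is essentially the white noise case of \cite[\S4.6]{LDPB}.
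\end{rem}

\section{Problem Formulation}

\subsection{The signal and the portfolio}
Let $X_j,\varepsilon_j$, $j\in\mathbb Z$, be independent standard Gaussian variables, with density $f$ and distribution function $F$. Fix $0<\rho<1$ and let $Y_j=\rho X_j+\sqrt{1-\rho^2}\,\varepsilon_j$ be the return of the asset.

\begin{defn}[Smoothed signal and portfolio]
For $0\le\alpha<1$, put $\sigma=\sqrt{1-\alpha^2}$ and let $\tX_j=\alpha\tX_{j-1}+\sigma X_j$ be the stationary AR(1) process. For $\eta\ge0$, the position $W_j$ is the sign of the most recent $\tX_i$, $i\le j$, with $|\tX_i|\ge\eta$.
\end{defn}

\subsection{The optimization problem}
Let $\tau=\inf\{j\ge0:\tX_j\le-\eta\}$. As in \cite{MS}, the correlation function and the expected survival time are
\[
K(\alpha,\eta)=\E[W_0Y_0],\qquad H(\alpha,\eta)=\E[\tau\mid \tX_0>\eta].
\]

\begin{opt}\label{prob}
For a given $c>0$, find the maximum of $H$ over all $(\alpha,\eta)\in[0,1)\times[0,\infty)$ with $K(\alpha,\eta)\ge c$.
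\end{opt}

The largest attainable return is $c_{\max}=K(0,0)=\rho\sqrt{2/\pi}$.

\subsection{Notation}
We use the following functions of $\alpha$:
\begin{gather*}
n=\frac1\sigma,\qquad t=\frac\alpha\sigma,\qquad b=\frac{\alpha}{\sigma^2},\qquad a=\frac{\alpha}{1-\alpha}=b+t^2,\qquad r=\sqrt{\frac{1-\alpha}{1+\alpha}},\\
\theta=\arccos\alpha,\qquad \gamma=\frac{\pi}{2\theta},\qquad \Sigma=\sum_{j\ge1}\arcsin\alpha^j,\qquad \cC=1+\frac2\pi\Sigma-\gamma .
\end{gather*}
We write $t_j,r_j$ for the values of $t,r$ at $\alpha^j$. Let $\lambda(x)=f(x)/F(-x)$ be the Gaussian hazard rate, $\lambda_0=\lambda(0)=\sqrt{2/\pi}$, and
\[
q=F(-\eta),\qquad \lambda=\lambda(\eta),\qquad E=e^{\eta^2/2},\qquad z=\eta t,\qquad w=\eta n=\sqrt{\eta^2+z^2}.
\]
Put $A=(\eta,\infty)$, $B=(-\infty,-\eta]$ and $D=(-\eta,\infty)$.

The transition operator $P=P_\alpha$ of $\tX$ has kernel $p(x,y)=nf(n(y-\alpha x))$. It is self-adjoint on $L^2(f\,dx)$, whose inner product we denote by $\ip\cdot\cdot$, and it multiplies the $k$th Hermite polynomial by $\alpha^k$. With $\cL=\partial_x^2-x\partial_x$, and with derivatives taken in the sense of distributions,
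\[
P_\alpha^j=P_{\alpha^j},\qquad (Pg)'=\alpha Pg',\qquad \alpha\,\partial_\alpha P=-\cL P=-P\cL .
\]
By Chebyshev's inequality we mean that two nondecreasing functions of one random variable have nonnegative covariance. Decimal constants in inequalities come from evaluating explicit expressions and rounding in the safe direction.

\section{Main results}

For $0<c<c_{\max}$ put
\[
\eta_c=\sqrt{2\log(c_{\max}/c)},\qquad \alpha_c=\sqrt{1-(c/c_{\max})^2}.
\]
The level set $K=c$ meets the axes at $(0,\eta_c)$ and $(\alpha_c,0)$.

\begin{theorem}\label{thm main}
There is an absolute constant $\kappa_*\in(0.45,0.53)$ such that the set of global maximizers of Optimization Problem \ref{prob} is
\[
\begin{cases}
\{(0,\eta_c)\} & \text{if }\ \kappa_*<c/c_{\max}<1,\\
\{(0,\eta_c),\,(\alpha_c,0)\} & \text{if }\ c/c_{\max}=\kappa_*,\\
\{(\alpha_c,0)\} & \text{if }\ 0<c/c_{\max}<\kappa_*.
\end{cases}
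\]
Moreover $H(\alpha_c,0)/H(0,\eta_c)\to\infty$ as $c\to0$.
\end{theorem}

If one insists on $\eta>0$, the supremum is unchanged by continuity, and in the third case it is not attained.

We measure the return by $N=N(\alpha,\eta)=c_{\max}/K(\alpha,\eta)$. The survival times of the two pure strategies with a given value of $N\ge 1$ are
\[
H_0(N)=\frac1{F(-\sqrt{2\log N})},\qquad H_1(N)=H\big(\sqrt{1-N^{-2}},0\big).
\]
In particular $H(\alpha,0)=H_1(n)$. We deduce Theorem \ref{thm main} from the following statement.

\begin{theorem}\label{thm frontier}
The function $V=\max(H_0,H_1)$ is strictly increasing, and
\[
H(\alpha,\eta)<V(N(\alpha,\eta))\qquad\text{whenever }\alpha>0\text{ and }\eta>0 .
\]
There is $N_*\in(1.9,2.2)$ such that $H_1<H_0$ on $(1,N_*)$ and $H_1>H_0$ on $(N_*,\infty)$.
\end{theorem}

In \S\ref{sec K} we bound $N$ from below, and in \S\ref{sec H} we estimate the survival time. In \S\ref{sec sol} we compare the two, often through the polynomials
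\[
L(N)=5.8N-3.32,\qquad Q(N)=1.27N^2+1.73N-0.36 .
\]
We will see that $H_0\ge L$ for $N\ge2/\sqrt3$ and $H_1\ge Q$ for $N\ge2$. Some open questions are listed in \S\ref{sec future}. The appendices collect the one-variable estimates.

\section{Properties of the correlation function}\label{sec K}

\subsection{An exact formula}
Let $u(x)=\E[W_0\mid\tX_0=x]$. This function is odd and equals $1$ on $A$. By reversibility, $u=Pu$ on $(-\eta,\eta)$. Put
\[
m=Pu(\eta),\qquad \phi=\frac{Em}{1-m}.
\]
Note that $m=0$ if $\alpha=0$ or $\eta=0$.

\begin{lem}\label{lem K}
We have $K=2\rho\sigma f(\eta)(1-m)$. Equivalently, $N=n(E+\phi)$.
\end{lem}

\begin{proof}
Almost surely, $W_1=1$ exactly when $\tX_1>-\eta W_0$. The conditional expectation of $W_1X_1$ given the past is therefore $2\sigma p(\tX_0,-\eta W_0)$. Using $f(x)p(x,y)=f(y)p(y,x)$, we get
\[
K=\rho\sigma\int\big[(1+u(x))p(x,-\eta)+(1-u(x))p(x,\eta)\big]f(x)\,dx=2\rho\sigma f(\eta)(1-m).\qedhere
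\]
\end{proof}

\subsection{Estimating the cost of hysteresis}
Define
\begin{gather*}
S(x)=\int_0^xe^{y^2/2}dy,\qquad m_1=F(w+z)-F(w-z),\\
\mu(z)=F(2z)-\tfrac12,\qquad \bar\mu(z)=\frac2z\int_0^z\mu=2\mu(z)-\frac{f(0)-f(2z)}z .
\end{gather*}
The quantity $m_1$ corresponds to the first hysteresis term computed in \cite{MS}.

\begin{lem}\label{lem phi}
For $\alpha,\eta>0$ we have $Em_1\ge\mu(z)$, and
\begin{equation}\label{eq phi}
\phi\ge\frac{\mu(z)}{1-\eta\bar\mu(z)/S(\eta)},\qquad\qquad \phi\ge\frac{\sqrt{2\pi}\,m_1S(\eta)}{\artanh\sigma}.
\end{equation}
\end{lem}

\begin{proof}
We have $Em_1=f(z)\int_{-z}^ze^{-y^2/2}\cosh(wy)\,dy$. Replacing $w$ by the smaller number $z$ gives $\mu(z)$.

On odd functions, $P$ acts through the kernel $\tilde p(x,y)=p(x,y)-p(x,-y)>0$ on $(0,\infty)^2$, and $\int_A\tilde p(\eta,y)dy=m_1$. A Gaussian integral gives $\alpha PS'=S'$, so $PS=S$. Let $S_1=S/S(\eta)$ and choose $k\in(0,1)$ with $\int_A\tilde p(\eta,y)(1-kS_1(y))dy=0$. Let $g$ be the odd function equal to $kS_1$ on $[0,\eta]$ and to $1$ on $A$. For $0<x\le\eta$,
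\[
Pg(x)-g(x)=\int_A\tilde p(x,y)(1-kS_1(y))\,dy\ge0 .
\]
This follows from Chebyshev's inequality, since $\tilde p(x,y)/\tilde p(\eta,y)$ is proportional to $\sinh(bxy)/\sinh(b\eta y)$ and so is nonincreasing in $y$. The maximum principle for $\tilde p$ gives $u\ge g$ on $(0,\infty)$, and hence $m\ge Pg(\eta)=k$. If $\bar S$ denotes $S_1$ clipped to $[-1,1]$, this reads
\begin{equation}\label{eq ratio}
\frac m{1-m}\ge\frac k{1-k}=\frac{m_1}{1-P\bar S(\eta)}.
\end{equation}

As $\alpha$ runs from $0$ to $1$, $P\bar S(\eta)$ runs from $0$ to $1$. Since $\cL\bar S=E(\delta_{-\eta}-\delta_\eta)/S(\eta)$,
\[
\partial_\alpha P\bar S(\eta)=\frac{E\,[f(w-z)-f(w+z)]}{\alpha\sigma S(\eta)}.
\]
Bounding the bracket by $f(0)$ and integrating up to $1$ gives $1-P\bar S(\eta)\le Ef(0)\artanh(\sigma)/S(\eta)$. In the variable $z$, with $\eta$ fixed, the same derivative is
\[
\partial_zP\bar S(\eta)=\frac{\eta\lambda_0e^{-z^2}}{S(\eta)}\,\frac{\sinh wz}{wz}\ge\frac{\eta\lambda_0e^{-z^2}}{S(\eta)}\,\frac{\sinh z^2}{z^2}=\frac{\eta\bar\mu'(z)}{S(\eta)}.
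\]
Thus $P\bar S(\eta)\ge\eta\bar\mu/S(\eta)$. Both bounds now follow from \eqref{eq ratio}.
\end{proof}

We record the forms of these bounds that we need. Write $\phi=\lambda_0z\chi$, and put
\[
\uphi(z)=\begin{cases}0.797z+0.36z^2,& z\le1/2,\\ 0.85z+0.0635,& z\ge1/2.\end{cases}
\]

\begin{lem}\label{lem num}
Let $\alpha,\eta>0$.
\begin{enumerate}
\item We have $\chi\ge1+kz$ for $\eta\le\eta_0$ and $z\le z_0$, where $(\eta_0,z_0,k)$ is any of $(0.2,0.5,\frac23)$, $(1,0.5,0.45)$, $(1.3,0.751,0.13)$.
\item If $\eta\le1$, then $\phi\ge\uphi(z)$.
\item If $\eta\le1$ and $\alpha\le\frac12$, then $\dfrac1{t\chi}\le\dfrac1t-0.797\eta+(0.133+0.69\alpha)\eta^2$.
\item If $\eta\ge1.3$ and $\alpha\le\frac12$, then $\phi\ge0.75t$. If $\eta\ge1$ and $\alpha\ge\frac12$, then $\phi\ge1.798-1.454\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
For $z\le 1$ and $0\le\vartheta\le\lambda_0\eta/S(\eta)$, Taylor's formula and \eqref{eq phi} give
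\begin{equation}\label{eq chi}
\chi\ge\frac{1-\frac23z^2+\frac25z^4-\frac4{21}z^6}{1-\vartheta z(1-z^2/3)}.
\end{equation}
The ratio $S(\eta)/\eta$ is increasing. At $0.2$, $1$, $1.3$ it is below $1.0068$, $1.195$, $1.3702$.

(1) Take $\vartheta=0.792$, $0.667$, $0.582$ respectively. The numerator is at least $1-\frac23z^2+0.29z^4$, so it suffices that
\[
\vartheta-k\ge(\tfrac23-k\vartheta)z+\tfrac\vartheta3z^2-(0.29-\tfrac{k\vartheta}3)z^3 .
\]
The right side increases on $[0,z_0]$. At $z_0$ it is below $0.122$, $0.216$, $0.442$, while the left side is at least $0.125$, $0.217$, $0.452$.

(2) For $z\le\frac12$ use (1). On $[0.5,1.3]$ consider $\mu-\uphi\,(1-0.8368\bar\mu)$. It is concave, because $\bar\mu$ is concave, $(z\bar\mu)''=2\mu'$ and $\mu''=-4z\mu'$. It exceeds $0.003$ at both endpoints, so the first bound in \eqref{eq phi} applies. For $z\ge1.3$ use the second bound, together with $\artanh\sigma\le1/t$ and
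\[
\frac{S(\eta)}{\eta E}=\int_0^1e^{-\eta^2(1-y^2)/2}dy\ge0.72477 .
\]
It gives $\phi\ge0.8998z\ge\uphi(z)$.

(3) Here $z^2\le\frac13$. The numerator in \eqref{eq chi} is at least $1-\frac23z^2+\frac13z^4\ge(1+0.69z^2)^{-1}$. Comparing power series gives $\eta/S(\eta)\ge1-\eta^2/6$, so we may take $\vartheta=0.797-0.133\eta^2$. Then $1/\chi\le1+0.69z^2-\vartheta z(1+0.28z^2)$, and
\[
\frac1{t\chi}\le\frac1t-0.797\eta+0.69t\eta^2+(0.133-0.185t^2)\eta^3 .
\]
Now use $\eta^3\le\eta^2$ and $t-\alpha\le t^2/4$.

(4) In the first case $\phi\ge\mu(1.3t)\ge0.75t$, since $\mu$ is concave and $t\le1/\sqrt3$. In the second case $r^2\le\frac13$, and $m_1S(\eta)$ is the product of
\[
\eta e^{\eta^2r^2/2}m_1=f(0)\int_0^{\eta^2(r^{-2}-r^2)/2}\frac{e^{-y}\,dy}{\sqrt{r^2+2y/\eta^2}}
\qquad\text{and}\qquad \int_0^1e^{\eta^2(y^2-r^2)/2}dy .
\]
The first factor increases with $\eta$. So does the second, being convex in $\eta^2$ with nonnegative slope at $0$. Since $m_1$ also increases with $\alpha$, evaluation at $(\frac12,1)$ gives $\sqrt{2\pi}\,m_1S(\eta)\ge0.7195$.

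The function $\sigma/(1-0.457\sigma^2)-\artanh\sigma$ vanishes at $0$, first increases and then decreases, and is positive at $\sqrt3/2$. Hence $\phi\ge0.7195(1/\sigma-0.457\sigma)$. Finally use $1/\sigma\ge2.5-1.5625\sigma$.
\end{proof}

\section{Expected survival times}\label{sec H}

In this section $\alpha>0$. Let $h(x)=\E[\tau\mid\tX_0=x]$, so that $qH=\ip{\one_A}h$. The operator $\one_DP\one_D$ is Hilbert--Schmidt, has norm less than one, and depends continuously on $\eta$ and smoothly on $\alpha$. In particular $h=\sum_{j\ge0}(\one_DP)^j\one_D$ lies in $L^2$. The smooth function $h^+=1+Ph$ agrees with $h$ on $D$, and
\begin{equation}\label{eq h}
(I-P)h=1-\one_Bh^+ .
\end{equation}
The operator $\one_DP$ preserves nonnegative nondecreasing functions, so $h$ is nondecreasing.

\subsection{Upper bounds for $H(\alpha,\eta)$}
We compare $h$ with a solution of a Poisson equation and then control the overshoot. This is a variant of the martingale approach to AR(1) passage times; see Novikov and Kordzakhia \cite{NK}. Put
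\[
U=\sum_{j\ge0}\big(1-q^{-1}P^j\one_B\big),\qquad J=\ip{\one_B}{P\one_D},\qquad \bar U=J^{-1}\ip{\one_BP\one_D}U .
\]
The function $U$ is nondecreasing, and $(I-P)U=1-\one_B/q$.

\begin{lem}\label{lem avg}
If $\psi\in L^2$ is nondecreasing and vanishes on $B$, then $\ip\psi h\le\ip\psi{U-\bar U}$. When $\eta=0$ we have $\bar U=-\gamma$.
\end{lem}

\begin{proof}
The function $g=\sum_{j\ge0}(\one_DP)^j\psi$ is nondecreasing, vanishes on $B$, and satisfies $(I-P)g=\psi-\one_BPg$. Hence $\ip{\one_BPg}1=\ip\psi1$ and
\[
\ip\psi h=\ip g1=\ip g{(I-P)U}=\ip\psi U-\ip{\one_BPg}U .
\]
The Gaussian kernel has a monotone likelihood ratio, so $Pg/P\one_D$ is nondecreasing. Chebyshev's inequality for the weight $\one_B(P\one_D)f$ gives $\ip{\one_BPg}U\ge\bar U\ip\psi1$.

When $\eta=0$, $U$ is odd and $J=\theta/2\pi$. Since $\one_BP\one_D-\one_DP\one_B=(I-P)\one_B$, we get $2J\bar U=\ip{\one_B}{(I-P)U}=-\frac12$.
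\end{proof}

\begin{lem}\label{lem upper}
We have $\cC\ge0$, and the following bounds hold.
\begin{enumerate}
\item With $\beta=\alpha^2/(1+\alpha+\alpha^2)$, we have $\sigma^2H\le(1-\beta)/q+2(\alpha+\beta)\lambda^2$.
\item If $\alpha\le\frac12$ and $\eta\le1.3$, then $H\le1/q+2\lambda^2\Sigma$.
\item If $\alpha\ge\frac12$ and $\eta\le1$, then
\[
H\le\hat H:=1/q+2\lambda^2\Sigma-\omega\,\cC,\qquad \omega=1-1.6\eta+0.8\eta^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $e=\one_A-\one_B$, and let $\Cov_B$ be covariance under the Gaussian law conditioned on $B$. Lemma \ref{lem avg} with $\psi=\one_A$ gives $H\le\bar H-\cC_\eta$, where
\begin{gather*}
\bar H=\frac{\ip eU}q=\frac1{2q^2}\sum_{j\ge0}\ip e{P^je},\\
\cC_\eta=\bar U-\frac{\ip{\one_B}U}q=\frac1J\sum_{j\ge1}\Cov_B(P\one_B,P^j\one_B)\ge0 .
\end{gather*}

(1) The function $e$ is odd, with $\|e\|^2=2q$ and $\ip ex=2f(\eta)$. Its Hermite expansion gives $\bar H\le2\lambda^2/(1-\alpha)+(1/q-2\lambda^2)/(1-\alpha^3)$, which is the claim.

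(2) The derivative of a bivariate normal distribution function in the correlation is the density \cite{P}. Therefore
\[
\bar H=\frac1q+\lambda^2\sum_{j\ge1}\int_0^{\alpha^j}\frac{\Gamma(s)\,ds}{\sqrt{1-s^2}},\qquad \Gamma(s)=e^{\eta^2s/(1+s)}+e^{-\eta^2s/(1-s)} .
\]
For $\eta>0$, $\Gamma'$ has the sign of the increasing function $\eta^2-2(1-s^2)\artanh(s)/s$. So on any interval $\Gamma$ is largest at an endpoint. We have $\Gamma(0)=2$, $\Gamma(\frac12)\le2$ for $\eta\le1.3$, and $\Gamma(1-)\le2$ for $\eta\le1$. Thus $\bar H\le1/q+2\lambda^2\Sigma$ in cases (2) and (3).

(3) At $\eta=0$ we have $\bar H=2+\frac4\pi\Sigma$, and $\cC_0=\bar H/2-\gamma=\cC$. It remains to show $\cC_\eta\ge\omega\cC_0$. First,
\[
J=\int_\alpha^1\frac{e^{-\eta^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le\frac{\theta}{2\pi E}.
\]
Define $T$ on $[0,\infty)$ by $F(-\eta-T(y))=2qF(-y)$. Then $-\eta-T(|X_0|)$ has the conditioned law on $B$. Since $\lambda(\cdot)$ is increasing and log-concave, $T(y)\le y$ and $T'(y)=\lambda(y)/\lambda(\eta+T(y))\ge\lambda_0/\lambda$. Now $P^j\one_B(-\eta-T)=F(t_jT-\eta r_j)$, and
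\[
\frac d{dy}F(t_jT(y)-\eta r_j)\ge\frac{\lambda_0}\lambda e^{-\eta^2r_j^2/2}\,\frac d{dy}F(t_jy).
\]
A covariance is half the expected product of the increments between two independent samples. Since $r_j\le1$, we obtain $\cC_\eta\ge(\lambda_0/\lambda)^2e^{-\eta^2r^2/2}\cC_0$. Lemma \ref{lem haz}(2) finishes the proof.
\end{proof}

\subsection{The survival time without a no-trade zone}

\begin{lem}\label{lem Q}
For $n\ge2$ we have $H_1(n)\ge Q(n)$.
\end{lem}

\begin{proof}
Let $\eta=0$ and $\cE(g_1,g_2)=\ip{g_1}{(I-P)g_2}$. If $g$ vanishes on $B$, then $\cE(h-g,h-g)\ge0$ gives $H_1/2\ge2\ip g1-\cE(g,g)$. Direct integration yields
\[
\cE(\one_D,\one_D)=\frac\theta{2\pi},\qquad \cE(\one_D,x_+)=\frac{(1-\alpha)f(0)}2,\qquad \cE(x_+,x_+)=\frac{1-\alpha}2-\frac{\sin\theta-\theta\cos\theta}{2\pi}.
\]
For $\theta\le\pi/6$ we have $\sin\theta-\theta\cos\theta\ge\frac{\theta^3}3(1-\frac{\theta^2}{10})\ge\frac{4(1-\alpha)^2}{3\theta}$. Put $\xi=2(1-\alpha)/\theta$ and $k=\frac14+\frac2{3\pi}$. Optimizing over the span of $\one_D$ and $x_+$ gives
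\[
H_1\ge\frac\pi\theta+\frac2{\pi(1-\alpha)}\,\frac{(1-\pi\xi/4)^2}{1-k\xi}.
\]
The last fraction is at least $1-(\frac\pi2-k)\xi+(\frac\pi4-k)^2\xi^2$. Hence
\[
H_1\ge\frac2{\pi(1-\alpha)}+\frac{1.73}\theta+0.129 .
\]
For $n\ge2$ the first term is $\frac4\pi n^2-\frac2{\pi(1+\alpha)}\ge1.27n^2-0.329$, and $1/\theta\ge n-0.0902$.
\end{proof}

Let $\ell(\eta)=h^+(-\eta)$ be the survival time from the barrier itself, and let $\ell_0=\ell(0)$. Monotonicity of $h$ gives $\ell_0\ge1+\ell_0/2$, so $\ell_0\ge2$.

\begin{lem}\label{lem ric}
For $n>1$,
\[
H_1'(n)\ge\frac{\big((H_1(n)-\frac12)/n\big)^2}{\alpha(t\log2+\pi/2)}-\frac1{2\pi b}.
\]
\end{lem}

\begin{proof}
Let $\eta=0$ and $k=Ph$. Differentiating the resolvent and integrating by parts gives
\[
\tfrac12\alpha\,\partial_\alpha H=-\ip h{\cL k}=\ell_0f(0)k'(0)+\int_0^\infty (k')^2f .
\]
By Chebyshev's inequality, $k'(0)=b\int_0^\infty yh(y)p(0,y)dy\ge t\lambda_0(\ell_0-1)$. Next, $\int_0^\infty k'(x)F(-x)dx=(H-\ell_0)/2$. Also $\int_0^\infty F(-x)^2/f(x)\,dx=\frac12\log2$, as follows from the polar formula $F(-x)^2=\frac1\pi\int_0^{\pi/4}e^{-x^2/(2\sin^2s)}ds$. Two uses of the Cauchy--Schwarz inequality now give
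\[
\alpha\,\partial_\alpha H\ge\frac{(H-\ell_0)^2}{\log2}+\frac{2t}\pi\Big(\ell_0-\frac12\Big)^2-\frac t{2\pi}\ge\frac{(H-\frac12)^2}{\log2+\pi/(2t)}-\frac t{2\pi}.
\]
Finally $\alpha\,\partial_\alpha n=nt^2$.
\end{proof}

\subsection{Opening a narrow no-trade zone}
Lemma \ref{lem upper} is not exact at $\eta=0$. Near that axis we therefore compare $H(\alpha,\eta)$ directly with $H(\alpha,0)$.

\begin{lem}\label{lem ell}
We have $\ell_0^2\le1+2\gamma+r^2\gamma^2+2b+\frac4\pi t^2$. If $0.32\sqrt{\ell_0}\,\eta<1$, then
\[
\ell_0\le\ell(\eta)\le\ell_0\big(1-0.32\sqrt{\ell_0}\,\eta\big)^{-2}.
\]
\end{lem}

\begin{proof}
Let $\eta=0$ and $k=Ph$. Write $\E_R$ for the mean under the density $xe^{-x^2/2}$ on $(0,\infty)$. We have $\ip{k'}h=\alpha\ip{h'}k$ and $h'=\ell_0\delta_0+\one_Dk'$. Integrating both sides by parts gives an identity of Rellich--Pohozaev type:
\begin{equation}\label{eq poh}
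(1+\alpha)(\ell_0^2-1)=2\,\E_Rk+(1-\alpha)\,\E_Rk^2 .
\end{equation}
On $(0,\infty)$ the function $g=U-1=\sum_{j\ge1}(2F(t_jx)-1)$ is concave, vanishes at $0$, and has $\E_Rg=\sum_j\alpha^j=a$. It crosses the linear function $\lambda_0ax$, which has the same mean, once and from above. Hence $\E_Rg^2\le\E_R(\lambda_0ax)^2=\frac4\pi a^2$.

Lemma \ref{lem avg} with $\psi=x_+$ and $\psi=x_+k$ gives $\E_Rk\le a+\gamma$ and $\E_Rk^2\le\E_R[k(g+\gamma)]$. By Cauchy--Schwarz, $\E_Rk^2\le\frac4\pi a^2+2a\gamma+\gamma^2$. Substituting in \eqref{eq poh} proves the first claim.

For the second claim we use Siegmund duality \cite{Si}; the relation between the coefficients $\alpha$ and $1/\alpha$ also appears in \cite{ABRS}. For general $\eta$,
\[
(h^+)'=\ell(\eta)\,\alpha p(\cdot,-\eta)+\alpha P\big(\one_D(h^+)'\big).
\]
Here $\alpha p(\cdot,y)$ is the density of $(y+\sigma X_1)/\alpha$. Iterate the equation, integrate over $B$, and use $h^+(-\infty)=1$. This shows that $1-1/\ell(\eta)$ is the probability that the chain $\xi_j=(\xi_{j-1}+\sigma X_j)/\alpha$, started at $-\eta$, visits $B$ at some time $j\ge1$. Thus
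\[
\frac1{\ell(\eta)}=\Prob(\Omega_\eta),\qquad \Omega_\eta=\Big\{\sigma\sum_{i=1}^j\alpha^{i-1}X_i>\eta(1-\alpha^j)\ \text{ for all }j\ge1\Big\}.
\]
The set $\Omega_\eta$ is contained in $\Omega_0$. It contains the translate of $\Omega_0$ by the vector $(\eta\sigma\alpha^{i-1})_i$, which has norm $\eta$. If $1/\ell_0=F(-x)$, the Neyman--Pearson lemma therefore gives $1/\ell(\eta)\ge F(-x-\eta)$. By Lemma \ref{lem haz}(3), $\ell(\eta)^{-1/2}\ge\ell_0^{-1/2}-0.32\eta$.
\end{proof}

\begin{lem}\label{lem edge}
If $\alpha\ge0.8$, $0<\eta\le0.2$ and $z\le\frac12$, then $H<H_1(n)+5.8(N-n)$.
\end{lem}

\begin{proof}
Indicate the threshold by a subscript on $h$. By \eqref{eq h} and the symmetry of $I-P$, for $\eta'<\eta$,
\[
\ip1{h_\eta}-\ip1{h_{\eta'}}=\int_{\eta'}^\eta h^+_{\eta'}(-x)h_\eta(-x)f(x)\,dx .
\]
In particular $\partial_\eta\ip1{h_\eta}=\ell(\eta)^2f(\eta)$, so for $\eta'=0$ the integral equals $\int_0^\eta\ell^2f$. Subtracting $\int_{-\eta}^\eta h_\eta f$, we get
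\[
qH-\tfrac12H_1=\int_0^\eta\Big[(h_0^+(-x)-2)h_\eta(-x)-\big(h_\eta(x)-h_\eta(-x)\big)\Big]f(x)\,dx .
\]
Since $h-\ell\one_D$ is nondecreasing, so is $h^+-\ell P\one_D$. For $0<x<\eta$ this gives
\[
\ell_0-h_0^+(-x)\ge\ell_0\big(F(tx)-\tfrac12\big),\qquad h_\eta(x)-h_\eta(-x)\ge\ell_0e^{-w^2/2}(2F(tx)-1).
\]
Write $h_0^+-2=(1-2/\ell_0)h_0^+-(2/\ell_0)(\ell_0-h_0^+)$, and use $h_\eta\ge\ell_0$ on $D$, $w^2\le0.29$ and $tx\le\frac12$. The bracket is then at most $(1-2/\ell_0)h_0^+(-x)h_\eta(-x)-1.42\,\ell_0tx$. The $f$-weighted mean of $x$ on $(0,\eta)$ is at least $0.495\eta$. Therefore
\begin{equation}\label{eq edge}
H-H_1\le\Big(\frac1{2q}-1\Big)\big[H_1+\ell_0(\ell_0-2)\Pi-0.7\ell_0z\big],
\end{equation}
where $\Pi$ is any upper bound for the $f$-weighted mean of $(\ell/\ell_0)^2$ on $(0,\eta)$.

Put $v=\sqrt b>1.49$. We have $v^2-\frac12\le t^2\le v^2-\frac49$ and $r\gamma\le0.814$. The inequality $\theta^{-2}\le\sin^{-2}\theta-\frac13$ gives $\gamma\le1.571v+0.118$. By Lemma \ref{lem a}, $\Sigma\le4.233+1.089(a-4)$. Lemmas \ref{lem upper}(3) and \ref{lem ell} now yield
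\begin{gather}
H_1\le1+\gamma+\tfrac2\pi\Sigma\le1.387v^2+1.571v+0.732,\label{eq H1 up}\\
\ell_0^2\le3.274v^2+3.142v+1.334\le\bar\ell^{\,2},\qquad \bar\ell=1.81v+0.95 .\notag
\end{gather}
Since $\bar\ell\le1.81t+1.3$, we have $y:=0.32\,\bar\ell^{1/2}\eta\le0.155$. By Lemma \ref{lem ell} and Chebyshev's inequality we may take
\[
\Pi=\frac{(1-y)^{-3}-1}{3y}\le1+2.67y\le1+0.855(1.2+0.477v)\eta .
\]
The bracket in \eqref{eq edge} increases with $\ell_0\ge2$, so we replace $\ell_0$ by $\bar\ell$. We have $\bar\ell(\bar\ell-2)=3.2761v^2-0.181v-0.9975\le3.277vt$, because $vt\ge v^2-0.27$. Hence
\begin{align*}
H_1+\bar\ell(\bar\ell-2)&\le4.664v^2+1.39v-0.265\le5.5\,b,\\
\bar\ell(\bar\ell-2)(\Pi-1)-0.7\bar\ell z&\le(1.337v^2+2.096v-0.665)z\le2.5\,bz .
\end{align*}
Lemma \ref{lem haz}(1) gives $1/(2q)-1\le\lambda_0\eta(1+0.92\eta)$. Together with Lemma \ref{lem num}(1), we obtain
\begin{align*}
H-H_1&\le\lambda_0\eta b\,(5.5+5.06\eta+2.96z),\\
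5.8(N-n)&\ge\lambda_0\eta b\,(5.8+3.866z+3.634\eta^2/z).
\end{align*}
Finally $0.906z+3.634\eta^2/z\ge3.62\eta$, and $1.44\eta<0.3$.
\end{proof}

\section{Solution to the optimization problem}\label{sec sol}

\subsection{Light smoothing}

\begin{lem}\label{lem light}
If $0<\alpha\le\frac12$ and $0\le\eta\le1.3$, then $H<H_0(N)$.
\end{lem}

\begin{proof}
Put $x=2\eta f(\eta)\le0.484$, so that $1/(1-m)=1+xt\chi$. (When $\eta=0$, set $\chi=1$.)

Suppose first that $\eta\ge1$. By Lemma \ref{lem haz}(5), $H_0(N)\ge1/q+\sqrt{2\pi}\,\lambda^2(N-E)/\eta$. In view of Lemma \ref{lem upper}(2), it suffices that $n-1>x(\Sigma-b\chi)$. Lemmas \ref{lem a} and \ref{lem num}(1) give
\[
x(\Sigma-b\chi)\le0.484(1.082-0.13)t^2<0.464t^2\le n-1 .
\]

Now let $\eta\le1$. Put $M=E/(\lambda_0\Sigma)+\lambda$ and $y=\eta/M$. Lemma \ref{lem upper}(2) says that $1/H\ge q-f(\eta)/M$. The Gaussian isoperimetric function $\mathcal I=f\circ F^{-1}$ increases on $(0,\frac12]$, and $\mathcal I(1/H_0(N))=\sigma f(\eta)(1-m)$. By Lemma \ref{lem iso} with $s=1/M$, it suffices to prove
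\begin{equation}\label{eq goal}
\frac{2}{3M^2(1-y)^{4/3}}+\sigma^{4/3}\Big(\frac{1-m}{1-y}\Big)^{4/3}<1 .
\end{equation}

\emph{The first term.} We have $1/\Sigma\ge1/\alpha-1.03$ by Lemma \ref{lem a}, and $\lambda-\eta\ge0.7978-0.364\eta$ by convexity. With $E\ge1+\eta^2/2$, these give a lower bound for $\alpha(M-\eta)$ that is affine in $\alpha$. Checking $\alpha=0$ and $\alpha=\frac12$ shows $\alpha(M-\eta)\ge0.979$. The binomial series gives
\[
M(1-y)^{2/3}\ge M-\frac23\eta-\frac{\eta^2}{9(M-\eta)}.
\]
The last fraction is at most $0.05\eta^2/(\lambda_0\Sigma)$. By Lemma \ref{lem haz}(4),
\[
\alpha M(1-y)^{2/3}\ge\Delta:=1.2533(1-1.03\alpha)(1+0.45\eta^2)+0.79\alpha .
\]

\emph{The second term.} Let $s_1=2f(\eta)(M-\eta)=1/\Sigma+G(\eta)$, with $G$ as in Lemma \ref{lem haz}. Let $s_2$ be the upper bound in Lemma \ref{lem num}(3). Then
\[
\frac{1-m}{1-y}\le\frac{1+x/s_1}{1+x/s_2}=1+\frac{\eta}{M-\eta}\cdot\frac{s_2-s_1}{s_2+x}.
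\]
The convex function $1/\alpha-1/t=(1-\sigma)/\alpha$ is at least $0.618\alpha-0.042$, by its tangent at $\frac12$. Lemma \ref{lem haz}(4) then gives
\[
s_2-s_1\le d:=0.436-0.618\alpha-0.407\eta+(0.133+0.69\alpha)\eta^2 .
\]
Checking $\alpha=0$ and $\alpha=\frac12$ shows that $d>0$ and $\eta d\le0.2$. Also $x\ge0.797\eta-0.314\eta^2$, so that $t(s_2+x)\ge1-t(0.181-0.69\alpha)_+\ge0.986$. Hence $(1-m)/(1-y)\le1+R$, where $R=\alpha t\eta d/0.965\le0.06$.

We now use $(1+R)^{4/3}\le1+\frac43R(1+R/6)$ and $\sigma^{4/3}t\le\alpha$, together with
\[
1-\sigma^{4/3}\ge\tfrac23\alpha^2\big(1+\tfrac{\alpha^2}6\big)\ge\tfrac23\alpha^2\big(\tfrac{23}{24}+\tfrac\alpha6\big).
\]
These reduce \eqref{eq goal} to
\[
\Delta^{-2}+2.1\,\eta d<\frac{23}{24}+\frac\alpha6 .
\]
The left side is convex in $\alpha$, so we check the endpoints. At each we bound $\Delta^{-2}$ by its chord in the variable $\eta^2$. At $\alpha=0$ the left side is at most $0.637+0.916\eta-0.905\eta^2<0.87$. At $\alpha=\frac12$ it is at most
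\[
0.995+0.267\eta-1.234\eta^2+1.004\eta^3 .
\]
This cubic is below $1.02$ on $[0,0.41]$, is convex on $[0.41,1]$, and equals $1.032<\frac{25}{24}$ at $1$.
\end{proof}

\subsection{Wide no-trade zones}

\begin{lem}\label{lem wide}
Suppose that $0\le\alpha\le\frac12$ and $\eta\ge1.3$, or that $\alpha\ge\frac12$ and $\eta\ge1$. Then $H<H_1(N)$.
\end{lem}

\begin{proof}
Let $\phi_0$ be the lower bound in Lemma \ref{lem num}(4); it does not depend on $\eta$. That bound and Lemma \ref{lem upper}(1) are trivially true at $\alpha=0$. In both cases $n(E+\phi_0)>2$. By Lemma \ref{lem Q} it suffices to show that
\[
\Psi=1.27(E+\phi_0)^2+1.73\sigma(E+\phi_0)-0.36\sigma^2-(1-\beta)/q-2(\alpha+\beta)\lambda^2>0 .
\]
Regard $\Psi$ as a function of $E$. For $\eta\ge1$, using $\lambda-\eta\le0.52514$ and $\eta\le E/\sqrt e$,
\[
\frac{d(1/q)}{dE}=\frac{\sqrt{2\pi}\,\lambda^2}\eta\le3.324+1.521E,\qquad \frac{d(2\lambda^2)}{dE}=2G(\eta)\frac{d(1/q)}{dE}.
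\]

In the first case $2G\le0.33$, $E\ge2.3279$ and $\beta\ge\frac47\alpha^2$. Thus
\[
\partial_E\Psi\ge2.54(E+0.75\alpha)+1.49-(3.324+1.521E)(1+0.33\alpha)>0 .
\]
At $\eta=1.3$, using $\sigma\ge1-0.536\alpha^2$,
\[
\Psi\ge(10.549+5.73\alpha-1.09\alpha^2)-(10.331+6.269\alpha-2.32\alpha^2)>0 .
\]

In the second case $2G\le0.51$, $E\ge1.6487$ and $\beta\ge\frac27\alpha$. Thus
\begin{align*}
\partial_E\Psi&\ge2.54(E+\phi_0)+1.73\sigma-(3.324+1.521E)(1+0.37\alpha)\\
&\ge2.92-1.964\sigma-2.158\alpha .
\end{align*}
At $\eta=1$ we have $\Psi\ge8.86-6.77\sigma-4.66\alpha$. Both lower bounds are positive, because $\alpha^2+\sigma^2=1$.
\end{proof}

\subsection{The intermediate range}

\begin{lem}\label{lem mid}
Let $\alpha\ge\frac12$ and $0\le\eta\le1$.
\begin{enumerate}
\item If $\alpha\le0.8$ and $z\le\frac12$, then $H<H_0(N)$.
\item If $z\ge\frac12$, or if $\alpha\ge0.8$ and $\eta\ge0.2$, then $H<H_1(N)$.
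\end{enumerate}
\end{lem}

\begin{proof}
Put $\Lambda=E+\uphi(z)$ and $\uN=n\Lambda$. We have $\uN\le N$ and $H\le\hat H$.

(1) By Lemma \ref{lem haz}(5), it suffices to show $L(\uN)>\hat H$. Use Lemma \ref{lem haz}(1). The coefficient of $E$ in the resulting bound is $5.8n-2-1.596\eta-0.274\eta^2\ge2.8$. With $E\ge1+\eta^2/2+\eta^4/8$ we get
\begin{equation}\label{eq poly}
L(\uN)-\hat H\ge\Theta_0-\Theta_1\eta+(\Theta_2-\Theta_3\eta+0.21\eta^2)\eta^2,
\end{equation}
where
\begin{align*}
\Theta_0&=5.8n-5.32-\tfrac4\pi\Sigma+\cC,& \Theta_1&=1.596+2.032\Sigma+1.6\,\cC-4.622b,\\
\Theta_2&=2.9n-1.274+2.088nt^2-1.159\Sigma+0.8\,\cC,& \Theta_3&=0.798+0.302\Sigma .
\end{align*}
For fixed $\eta$, the right side of \eqref{eq poly} is affine in $(n,b,nt^2,\Sigma,\gamma)$. It is nondecreasing in the first three arguments and nonincreasing in the last two.

The range of $a$ is $[1,4]$. Replace $nt^2$ and $\gamma$ by their tangents in the variable $a$, taken at $a=1$ on $[1,2]$ and at $a=4$ on $[2,4]$. By Lemma \ref{lem a}, this gives a concave minorant on each interval, so only the endpoints need checking. At $a=2$ both tangents of $nt^2$ exceed $0.79$, and both tangents of $\gamma$ are below $1.936$. The condition $z\le\frac12$ forces $\eta\le0.87$ on $[1,2]$ and $\eta\le0.56$ on $[2,4]$. We obtain the following values. The last column is a lower bound for $\Theta_2-\Theta_3\eta+0.21\eta^2$ on the stated range.
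\[
\begin{array}{c|ccccc|cccc|cc}
a&n&b&nt^2&\Sigma&\gamma&\Theta_0&\Theta_1&\Theta_2&\Theta_3&\eta\le&\Theta_*\\\hline
1&2/\sqrt3&2/3&0.3849&1.0267&1.5&0.223&0.847&1.811&1.109&1&0.912\\
2&3/\sqrt5&6/5&0.79&2.0856&1.936&0.197&0.915&2.162&1.428&0.87&1.078\\
4&5/3&20/9&2.9629&4.2323&2.4411&0.211&1.931&5.843&2.077&0.56&4.745
\end{array}
\]
In each row $\Theta_1^2<4\Theta_0\Theta_*$. This proves (1).

(2) We show that $\uN\ge2$ and $\hat H<Q(\uN)$; Lemma \ref{lem Q} then applies.

If $\eta\le0.2$ and $z\ge\frac12$, then $\sigma<0.4$ and $\Lambda\ge1.4885$. Bound $\hat H$ by its value at $\eta=0.2$, and use $\sigma^2\Sigma\le2.178$ and $\sigma\gamma\le\pi/2$. This gives
\[
\sigma^2\hat H\le2.78+1.12\sigma+1.67\sigma^2<2.81+2.57\sigma-0.36\sigma^2\le\sigma^2Q(\uN).
\]

From now on fix $\eta\in[0.2,1]$. We first treat the smallest $\alpha$ allowed in (2). Since $Q\ge L$ on $[2.09,\infty)$, it is enough to have $\uN\ge2.09$ and $\hat H<L(\uN)$ there.
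\begin{itemize}
\item If $\eta\le\frac38$, then $\alpha=0.8$. Here $\uN\ge2.097$, and the proof of (1) applies.
\item If $\frac38\le\eta\le\frac{\sqrt3}2$, then $z=\frac12$. Here $\uN^2\ge(1+\frac1{4\eta^2})(2.215+1.488\eta^2)\ge4.4$, and the proof of (1) applies.
\item If $\eta\ge\frac{\sqrt3}2$, then $\alpha=\frac12$. Here $\uN>2.2$ and $\uphi\ge0.797z+0.282z^2$. With $0.282$ in place of $0.36$, the first row of the table gives $L(\uN)-\hat H\ge0.223-0.847\eta+0.737\eta^2>0$.
\end{itemize}

It remains to show that $Q(\uN)-\hat H$ increases with $a$ from this point on. By direct differentiation and Lemma \ref{lem a},
\begin{gather}
\partial_aQ(\uN)=(2.54\Lambda+1.73\sigma)\,\frac{\alpha\Lambda+w\uphi'(z)}{(1+\alpha)^2},\label{eq dQ}\\
\partial_a\hat H\le1.387+2.213\eta+1.263\eta^2+0.329\eta^3-\omega(0.693-\partial_a\gamma).\label{eq dH}
\end{gather}

\emph{Where $z<\frac12$.} Here $0.8\le\alpha<0.929$, $\eta\le\frac38$ and $\uphi'\ge0.989$. Moreover $\Lambda\ge1+1.062\eta+1.14\eta^2\ge2.54\sqrt\eta$. The fraction in \eqref{eq dQ} is at least $0.2469\Lambda+0.265w$. Since $\sigma w=\eta$,
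\[
\partial_aQ(\uN)\ge0.627\Lambda^2+0.458\eta+1.07\Lambda\sqrt\eta\ge0.627+4.5\eta+2.1\eta^2 .
\]
As $\partial_a\gamma\le0.253$, \eqref{eq dH} gives $\partial_a\hat H\le0.947+2.917\eta+1.035\eta^2$. This is smaller for $\eta\ge0.2$.

\emph{Where $z>\frac12$.} With $\Lambda_0=E+0.0635$, the fraction in \eqref{eq dQ} equals
\[
\tfrac14(\Lambda_0+1.7w)-\tfrac14r^4(\Lambda_0-1.7w)\ge0.259+0.125\eta^2+0.425w .
\]
Here we used $r^4\le\frac19$, $E\le1+0.65\eta^2$ and $w\ge0.5+0.618\eta^2$. Now use $2.54\Lambda\ge3.78+1.27\eta^2$ and $\sigma=\eta/w\ge\eta(2-w)$, and then $w\ge0.3+0.8\eta$:
\begin{align*}
\partial_aQ(\uN)&\ge0.979+1.631\eta+0.801\eta^2+0.158\eta^4+(1.606-0.448\eta+0.539\eta^2)w\\
&\ge1.46+2.78\eta+0.6\eta^2+0.43\eta^3+0.15\eta^4 .
\end{align*}
Since $\partial_a\gamma\le0.414$, we may drop the last term of \eqref{eq dH}. The difference of the two bounds is then at least $0.073-0.096\eta^2+0.25\eta^4>0$.
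\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm frontier}]
Lemmas \ref{lem light} and \ref{lem mid}(1) at $\eta=0$ give $H_1<H_0$ on $(1,\frac53]$. Lemma \ref{lem wide} at $\alpha=0$ gives $H_1>H_0$ on $[N_1,\infty)$, where $N_1=e^{1.3^2/2}\in(2.32,2.33)$.

The denominator in Lemma \ref{lem ric} equals $(n-1/n)\log2+\frac\pi2\sqrt{1-n^{-2}}$. It is concave, and its tangent at $n=1.8$ shows that it is at most $1.232n-0.047$. Also $1/(2\pi b)<0.072$ for $n\ge\frac53$.

Suppose that $n\in[\frac53,N_1]$ and $H_1(n)\ge H_0(n)$. Then $H_1(n)\ge L(n)$. The function
\[
(5.8-3.82/n)^2-6.125(1.232n-0.047)
\]
is concave, and it is positive at $\frac53$ and at $2.33$. By Lemmas \ref{lem ric} and \ref{lem haz}(5),
\[
H_1'(n)>6.05>H_0'(N_1)\ge H_0'(n).
\]
So $H_1-H_0$ has positive derivative at each of its zeros in $(1,\infty)$, and it has exactly one such zero $N_*$. By \eqref{eq H1 up} and Lemma \ref{lem Q},
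\[
H_1(1.9)<7.75<H_0(1.9),\qquad H_1(2.2)>9.59>H_0(2.2).
\]
Thus $1.9<N_*<2.2$.

For $n\ge N_1$, Lemmas \ref{lem Q} and \ref{lem ric} give $H_1'(n)\ge(1.27n+1.36)^2/(1.232n)-0.072>6$. Since also $H_0'\ge5.8$, we conclude that
\begin{equation}\label{eq slope}
V(N')-V(N)\ge5.8(N'-N)\qquad\text{for }1\le N\le N' .
\end{equation}

Now let $\alpha,\eta>0$. Lemmas \ref{lem light}, \ref{lem wide} and \ref{lem mid} give $H<V(N)$ unless $\alpha\ge0.8$, $\eta\le0.2$ and $z\le\frac12$. In that case Lemma \ref{lem edge} and \eqref{eq slope} give $H<V(n)+5.8(N-n)\le V(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
The constraint reads $N\le N_c:=c_{\max}/c$. By Theorem \ref{thm frontier}, every feasible pair has $H\le V(N)\le V(N_c)$. Equality forces $N=N_c$ and $\alpha\eta=0$. The two such pairs are $(0,\eta_c)$ and $(\alpha_c,0)$, with values $H_0(N_c)$ and $H_1(N_c)$. This proves the first claim with $\kappa_*=1/N_*$. For the last claim, $H_0(N)\sim2N\sqrt{\pi\log N}$ as $N\to\infty$, while $H_1(N)\ge1.27N^2$.
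\end{proof}

\section{Directions for future investigation}\label{sec future}

We close with two questions that our method does not answer.

1. \emph{General linear filters.} Our estimates rely on the smoothed signal being a reversible Markov chain. We do not know which causal linear filter maximizes the survival time at a given return, or whether a no-trade zone becomes useful again for that filter.

2. \emph{Lagged predictive power.} When past values of the signal also predict the return, as in \cite{MS2}, some smoothing raises the correlation. It would be interesting to know whether the optimum then still jumps as the required return decreases.

\appendix

\section{Estimates for the Gaussian hazard rate}

We have $\lambda'(x)=\lambda(x)(\lambda(x)-x)$. Sampford \cite{Sa} proved that $0<\lambda'<1$ and $\lambda''>0$. Hence $\lambda(x)-x$ is positive, decreasing and convex, and $\lambda(\cdot)$ is log-concave. We use the following values, rounded to five decimals.
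\[
\begin{array}{c|cccccccc}
x&0.2&0.5&0.6&0.7&0.8&0.9&1&1.3\\\hline
f&0.39104&0.35207&0.33322&0.31225&0.28969&0.26609&0.24197&0.17137\\
\lambda&0.92942&1.14108&1.21503&1.29050&1.36740&1.44564&1.52514&1.77033
\end{array}
\]

\begin{lem}\label{lem haz}
Let $G(x)=2f(x)(\lambda(x)-x)$ for $x\ge0$.
\begin{enumerate}
\item For $\eta\le1$ we have $\lambda\le\lambda_0+\lambda_0^2\eta+\lambda_0(\lambda_0^2-\frac12)\eta^2$. Consequently
\[
1/q\le E(2+1.596\eta+0.274\eta^2),\qquad 2\lambda^2\le\tfrac4\pi+2.032\eta+1.159\eta^2+0.302\eta^3 .
\]
\item For $\eta\le1$ we have $(\lambda_0/\lambda)^2e^{-\eta^2/6}\ge1-1.6\eta+0.8\eta^2$.
\item The function $\sqrt{F(-x)}$ is $0.32$-Lipschitz.
\item $G$ is decreasing. For $\eta\le1$ we have $G(\eta)\ge0.636-0.39\eta$ and $\lambda-\frac23\eta\ge0.79$.
\item For $\eta>0$ we have $H_0'(E)=\sqrt{2\pi}\,\lambda^2/\eta\ge5.8$. The function $H_0$ is convex on $[\sqrt e,\infty)$, and $H_0\ge L$ on $[2/\sqrt3,\infty)$.
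\end{enumerate}
\end{lem}

\begin{proof}
(1) Call the quadratic $g$. Then $g(0)=\lambda_0$ and $g'-g(g-\eta)\ge\eta^2(0.057-0.03\eta-0.012\eta^2)\ge0$. So $g$ is a supersolution of the equation for $\lambda$. Also $1/q=\sqrt{2\pi}E\lambda$.

(2) Bounding the convex function $(\log\lambda)'=\lambda(x)-x$ by its chord on $[0,1]$ gives $\log(\lambda/\lambda_0)\le0.8\eta-0.136\eta^2$. So the left side is at least $e^{-1.6\eta}$. The ratio $(e^{-1.6\eta}-1+1.6\eta)/\eta^2$ decreases, and it exceeds $0.8$ at $1$.

(3) The derivative is $-\frac12\sqrt{f\lambda}$. The logarithmic derivative of $f\lambda$ is $\lambda(x)-2x$. It decreases, lies in $(0,0.016)$ at $0.6$, and is negative at $0.7$. Hence $f\lambda<0.406<0.64^2$.

(4) The function $-G'=2f\,(1-(\lambda(x)-x)^2)$ is positive and log-concave, hence unimodal. Its values at $0.5$, $0.8$, $0.9$ round to $0.415$, $0.393$, $0.374$. So $G(x)+0.39x$ has local minima only at $0$ and at one point of $(0.8,0.9)$. Its values there are $2/\pi>0.636$ and at least $G(0.8)+0.311>0.639$. For the last claim, use the tangent of $\lambda$ at $0$ on $[0,0.2]$, and note that $\lambda'(0.2)>\frac23$.

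(5) The formula for $H_0'$ is the chain rule. The tangents of the convex function $\lambda^2$ at $0.9$ and $1$ give $\lambda^2\ge\max(2.28\eta+0.037,\,2.442\eta-0.117)\ge2.314\eta$. The inequality $\lambda''>0$ reads $(\lambda-\eta)(2\lambda-\eta)>1$. For $\eta\ge1$ it forces $2\eta(\lambda-\eta)\ge1$, which says that $\lambda^2/\eta$ is nondecreasing. Finally $H_0(2/\sqrt3)>3.379>L(2/\sqrt3)$.
\end{proof}

\begin{lem}\label{lem iso}
For $0\le s<1/\lambda$, the function $g(s)=\mathcal I(q-f(\eta)s)/f(\eta)$ satisfies
\[
g(s)^{4/3}\ge(1-\eta s)^{4/3}-\tfrac23s^2 .
\]
\end{lem}

\begin{proof}
We have $g(0)=1$, $g'(0)=-\eta$, $g''=-1/g$ and $(g')^2=\eta^2-2\log g$. In particular $0<g\le1-\eta s$. Hence
\[
(g^{4/3})''=\tfrac49\eta^2g^{-2/3}-\tfrac43g^{-2/3}\big(1+\log g^{2/3}\big)\ge\tfrac49\eta^2(1-\eta s)^{-2/3}-\tfrac43 .
\]
Integrating twice gives the claim.
\end{proof}

\section{Functions of the smoothing parameter}

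\begin{lem}\label{lem a}
As functions of $a\ge1$, the quantities $n$, $b$, $\gamma$ are concave, and $nt^2$, $\Sigma$ are convex. We have $\partial_a\gamma<0.414$ at $a=1$, $\partial_a\gamma<0.253$ at $a=4$, and $\partial_a\Sigma<1.089$ for all $a>0$. If $0<\alpha\le\frac12$, then $1/\Sigma\ge1/\alpha-1.03$ and $\Sigma\le b+1.082t^2$.
\end{lem}

\begin{proof}
With $x=1+2a\ge3$ we have
\[
2n=x^{1/2}+x^{-1/2},\qquad 4b=x-x^{-1},\qquad 8nt^2=x^{3/2}-x^{1/2}-x^{-1/2}+x^{-3/2}.
\]
The claims for these three follow by differentiating twice. Next, $\partial_a\gamma=\pi\theta^{-2}\sin^2(\theta/2)\tan(\theta/2)$ increases with $\theta$, and so decreases with $a$.

Write $\arcsin s=\sum_kc_ks^k$, where $c_k\ge0$. Then $\Sigma=\sum_kc_ka_k$ with $a_k=\alpha^k/(1-\alpha^k)$. If $\alpha=e^{-2\delta}$, then $\partial_aa_k=k(\sinh\delta/\sinh k\delta)^2$, which is nondecreasing in $a$ with limit $1/k$. So $\Sigma$ is convex, and $\partial_a\Sigma\le\sum_kc_k/k=\frac\pi2\log2<1.089$.

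For $s\le\frac12$ we have $\arcsin s\le s+0.19s^3$. Hence $a\le\Sigma\le a+0.19a_3$ for $\alpha\le\frac12$. The last two claims follow from $a_3\le0.155a^2$ and $a_3\le\frac37t^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABRS} G. Alsmeyer, A. Bostan, K. Raschel and T. Simon, \emph{Persistence for a class of order-one autoregressive processes and Mallows--Riordan polynomials}, arXiv:2112.03016.

\bibitem{GP} N. G\^arleanu and L. H. Pedersen, \emph{Dynamic trading with predictable returns and transaction costs}, J. Finance \textbf{68} (2013), 2309--2340.

\bibitem{LDPB} J. de Lataillade, C. Deremble, M. Potters and J.-P. Bouchaud, \emph{Optimal trading with linear costs}, arXiv:1203.5957.

\bibitem{MS} C. Ma and P. Smith, \emph{Optimal two-parameter portfolio management strategy with transaction costs}, arXiv:2411.07949.

\bibitem{MS2} C. Ma and P. Smith, \emph{On the effect of alpha decay and transaction costs on the multi-period optimal trading strategy}, arXiv:2502.04284.

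\bibitem{MC} M. J. P. Magill and G. M. Constantinides, \emph{Portfolio selection with transactions costs}, J. Econom. Theory \textbf{13} (1976), 245--263.

\bibitem{NK} A. Novikov and N. Kordzakhia, \emph{Martingales and first passage times of AR(1) sequences}, arXiv:0712.3468.

\bibitem{P} R. L. Plackett, \emph{A reduction formula for normal multivariate integrals}, Biometrika \textbf{41} (1954), 351--360.

\bibitem{Sa} M. R. Sampford, \emph{Some inequalities on Mill's ratio and related functions}, Ann. Math. Statist. \textbf{24} (1953), 130--132.

\bibitem{Si} D. Siegmund, \emph{The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes}, Ann. Probab. \textbf{4} (1976), 914--924.

\bibitem{W} M. Wildi, \emph{Sign accuracy, mean-squared error and the rate of zero crossings: a generalized forecast approach}, arXiv:2601.06547.

\end{thebibliography}

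\end{document}
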